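# The exact price of a query: Instance-optimal a posteriori privacy accounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator can save privacy budget by using information that a worst-case analysis ignores: the outputs that were produced, and the database that produced them. We determine how much each kind of information can save under Rényi differential privacy.

Given the database, the price of a query is a geometrically discounted average of Rényi divergences along the worst walk starting at that database. Comparing the sum of these prices with one noisy threshold yields a worst-case guarantee, needs no separate budget for the comparison, and meets a matching lower bound on every database. Given the outputs, the price is that of a log-optimal bet, again with a matching lower bound.

We also compare the first filter with arbitrary $(\varepsilon,\delta)$-private filters. For queries of small individual cost, it matches every output-based filter up to a constant factor in $\varepsilon$, and every filter up to a factor $O(\log(1/\delta))$.

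## 1 Introduction

A mechanism $M$ is $(\varepsilon,\delta)$-differentially private (DP) [2] if
$$\Pr(M(x)\in E)\le e^\varepsilon\Pr(M(x')\in E)+\delta$$
for all neighboring databases $x\sim x'$ and all events $E$. Classical composition theorems charge each mechanism for its worst case. Hartmann, Bindschaedler, Bentkamp and West [1] showed that a curator may charge less after seeing a harmless output, without weakening the overall guarantee. They call such charges output differential privacy (ODP), and derive them for several mechanisms one at a time.

Their work raises a general question. For a given sequence of queries on a given database, how many queries can *any* valid accounting rule allow, and does a single rule attain this number everywhere?

Consider an example. Let $f$ be a count minus a fixed integer, and let
$$M_{\rm clip}(x)=\max(0,f(x))+\mathcal N(0,\sigma^2).$$
If $f(x)=-d$ with $d\ge1$, then $M_{\rm clip}$ has the same distribution on $x$ and on all its neighbors. A rule that looks at outputs cannot tell $d=1000$ from $d=0$. The curator knows $d$, but cannot simply charge nothing whenever $d\ge1$, because the halting time would then distinguish $d=1$ from $d=0$. We show that at Rényi order $\alpha$ the correct charge is the worst-case cost multiplied by exactly $(1-1/\alpha)^d$.

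### 1.1 Our contributions

Write $\lambda=\alpha-1$ and $\gamma=\lambda/\alpha$. A Rényi budget $B$ implies $(B+\log(1/\delta)/\lambda,\delta)$-DP. Adding $s/\lambda$ to the budget therefore only multiplies $\delta$ by $e^s$.

**The price given the database.** Define
$$v_M(x)=\sup_{x=y_0\sim y_1\sim\cdots}\ \frac1\alpha\sum_{j\ge0}\gamma^j\,D_\alpha\big(M(y_j)\,\|\,M(y_{j+1})\big).\tag{1}$$
A filter with budget $B$ that looks at the database answers queries of total price $S$ with probability at most $e^{-\lambda(S-B)}$ (Thm. 5). Conversely, a filter with budget $B+O(\log(2+\lambda B))/\lambda$ answers them with probability at least $1-e^{-\lambda(B-S)}$ (Thm. 4). Neither bound depends on the number of queries.

The second bound uses the larger of the two directions of the divergence in (1). This changes nothing for Gaussian or Laplace noise, and costs at most a factor $e^{2\alpha\varepsilon_0}$ for $\varepsilon_0$-DP mechanisms.

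**The price given the outputs.** For any mechanism and any forecast of its output, we construct the best output-dependent charge. The resulting filter runs as long as every other output-based filter. Its extra budget is $1/\lambda$ times the sum of the forecaster's regret and logarithmic terms (Thm. 9).

**One filter against all others.** The filter based on (1) needs no forecast. For mechanisms of small individual cost, it matches every $(\varepsilon,\delta)$-valid output-based filter while being $(O(\varepsilon),\delta)$-DP (Thm. 10). This includes every valid ODP filter in the sense of [1]. At a cost of $O(\varepsilon\log(1/\delta))$ it also matches filters that use both kinds of information (Thm. 11).

**Scope.** The exact results concern a fixed Rényi order and one kind of information at a time. The lower bounds use the composition experiment of [1, 3], in which the adversary may choose a new pair of databases in each round. We do not claim that optimal prices are always efficiently computable.

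### 1.2 Organization of the paper

Sec. 2 reviews earlier work and Sec. 3 defines the model. Secs. 4 and 5 derive the two prices, and Sec. 6 treats $(\varepsilon,\delta)$-filters. Sec. 7 applies the results to known mechanisms, and Sec. 8 concludes. The longer proofs are in the appendix.

## 2 Related work

Privacy filters were introduced by Rogers et al. [5]. The Rényi filter of Feldman and Zrnic [6] and the filters of Regehr et al. [7] adapt to the chosen mechanisms, but charge each one its worst-case cost.

Output-dependent guarantees go back to Ligett et al. [8], and their composition is studied in [1, 9]. Ghazi et al. [10] define ex-post Rényi DP and give a filter for it. The validity half of Thm. 9 is an argument of this type. Our contribution there is the choice of the charge and its optimality. Target charging [11] extends the Sparse Vector Technique (SVT) [19] to general private mechanisms, and Liu et al. [12] combine it with filters. Taylor et al. construct filters that use realized outputs [13], and show through examples that this information can be worth an unbounded amount [14]. We ask for the optimal saving on every instance.

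Data-dependent analysis begins with smooth sensitivity [15] and Propose-Test-Release (PTR) [16]. The idea of discounting distant databases geometrically comes from [15]. Papernot et al. [17] use it to publish the data-dependent Rényi cost of PATE, which does not by itself give a worst-case guarantee at that cost.

The closest work is generalized PTR by Redberg et al. [18]. It obtains a worst-case guarantee by privately testing the data-dependent cost, and adds the budget of the test to that of the release. An adaptive version can be built from SVT, again with a separate budget, and with a margin that grows with the number of rounds. Our filter borrows the hidden threshold of SVT, but its test and its releases share one budget. We know of no earlier matching lower bound for data-dependent composition.

Lemma 7 is the optimality condition for log-optimal portfolios [20]. In statistics it appears as the reverse information projection and the numeraire e-variable [21, 22]. We apply it to the measures that define Rényi divergence.

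## 3 A posteriori filters

Let $\mathcal D$ be a finite set of databases with a symmetric and reflexive relation $\sim$ and graph distance $d$. A mechanism $M$ is a family of densities $(p_y)_{y\in\mathcal D}$. For $\alpha>1$ put
$$D_M(y,y')=D_\alpha(p_y\|p_{y'})=\frac1\lambda\log\int p_y^\alpha p_{y'}^{-\lambda},\qquad K_M=\max_{y\sim y'}D_M(y,y').$$
Except in Corollary 13, densities are positive and $K_M<\infty$. All sets and choices are assumed measurable.

> **Algorithm 1 (composition experiment with bit $b$).** For $i=1,\dots,I$:
> 1. The adversary chooses $x^{i,0}\sim x^{i,1}$ and $M_i$.
> 2. The filter sees $M_1,\dots,M_i$, the databases $x^{1,b},\dots,x^{i,b}$ and the outputs $o_1,\dots,o_{i-1}$. Using private coins, it either ends the experiment or continues.
> 3. The adversary receives $o_i\sim M_i(x^{i,b})$.
>
> The view $V^b$ consists of the adversary's coins and the outputs. In particular it reveals the halting time.

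**Definition 1 (Valid filter).** A filter is *$B$-valid* if $D_\alpha(V^0\|V^1)\le B$ for every adversary. It is *$(\varepsilon,\delta)$-valid* if $\Pr(V^0\in E)\le e^\varepsilon\Pr(V^1\in E)+\delta$ for every adversary and event $E$. A *database filter* ignores the outputs. An *output filter* ignores the databases.

A $B$-valid filter is $(B+\log(1/\delta)/\lambda,\delta)$-valid [4]. By post-processing, both guarantees also hold for adversaries that stop early. ODP filters are output filters, if the declared ODP guarantee is regarded as part of the mechanism.

We compare filters on a common *run*. In a run, a possibly randomized analyst adaptively chooses $(x_i,M_i)$ and receives $o_i\sim M_i(x_i)$ for all $I$ rounds. Applying a filter $F$ with independent coins to the run gives the number $N_F$ of rounds that it would have answered. In our lower bounds, $F$ may be designed for the particular analyst and databases.

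## 4 Charging by the database

A data-dependent charge leaks information through the halting time, so it must pay for itself as well as for the output.

**Definition 2 (Price).** A function $v:\mathcal D\to[0,\infty)$ is a *price* for $M$ if, for all $y\sim y'$,
$$D_M(y,y')+\lambda\,|v(y)-v(y')|\le v(y).\tag{2}$$

The constant $K_M$ is a price, and corresponds to the usual accounting. Let $\bar D_M(y,y')=\max(D_M(y,y'),D_M(y',y))$, and define $\bar v_M$ as in (1) with $\bar D_M$ in place of $D_M$.

**Lemma 3.** *Any $v\ge0$ that satisfies*
$$\alpha v(y)\ge\bar D_M(y,y')+\lambda v(y')\quad\text{for all }y\sim y'\tag{3}$$
*is a price. In particular $\bar v_M$ is a price. If $D_M$ is symmetric then $\bar v_M=v_M$, and if $M$ is $\varepsilon_0$-DP then $\bar v_M\le e^{2\alpha\varepsilon_0}v_M$.*

*Proof.* Applying (3) at the endpoint where $v$ is smaller gives
$$\bar D_M(y,y')+\lambda|v(y)-v(y')|\le\min(v(y),v(y')).$$
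Prepending $y$ to a walk from $y'$ shows that $\bar v_M$ satisfies (3). The symmetric case is immediate, and the last claim follows from Lemma 14(a) in the appendix. ∎

The divergence $D_M$ is symmetric whenever $M$ adds symmetric, data-independent noise to a statistic $f$. Indeed, the reflection $o\mapsto f(y)+f(y')-o$ exchanges the two distributions.

> **Algorithm 2 (database filter with parameter $B>0$).** Each mechanism $M_i$ comes with a price $v_i$.
> 1. Secretly draw $\theta\ge0$ with density $g(s)\propto e^{-\lambda|s-B|}\min(1,B^2/s^2)$.
> 2. In round $i$, let $S_i=\sum_{j\le i}v_j(x_j)$, where $x_j$ is the database of round $j$. Halt if $S_i>\theta$.

**Theorem 4.** *Alg. 2 is valid with budget*
$$B+\frac{3+\log(2+\lambda B)}{\lambda}.$$
*For every $u\ge0$, with probability at least $1-e^{-u}$ it answers all rounds with $S_i\le B-u/\lambda$.*

The proof is in Appendix A. We express the halting time through the threshold, and match the thresholds under the two bits by a piecewise linear map. By (2), the divergence of the outputs and the cost of moving the threshold add up to at most $\theta$. The Rényi moment of the view is then at most a constant times $\mathbb E\,e^{\lambda\theta}$.

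**Theorem 5.** *Let $F$ be a $B$-valid database filter. In every run and for every $u\ge0$,*
$$\Pr\Big(\sum_{i\le N_F}v_{M_i}(x_i)>B+\frac u\lambda\Big)\le e^{-u}.$$

*Proof.* Fix $(x_i,M_i)$ for $i\le n$, and for each $i$ a walk $x_i=y_{i,0}\sim y_{i,1}\sim\cdots$. Let $s_j$ be the probability that $F$ answers all $n$ rounds on the databases $y_{1,j},\dots,y_{n,j}$. Let $G_j=\sum_iD_{M_i}(y_{i,j},y_{i,j+1})$.

Consider the adversary that plays $M_i$ and the pair $(y_{i,j},y_{i,j+1})$ in round $i$. Restricting the Rényi integral to views with $n$ outputs gives $s_j^\alpha e^{\lambda G_j}\le e^{\lambda B}s_{j+1}^\lambda$. Equivalently,
$$s_j\le e^{\gamma(B-G_j)}s_{j+1}^\gamma.$$
Iterate this, using $s_j\le1$, $\sum_{j\ge0}\gamma^{j+1}=\lambda$ and $\gamma^{j+1}=\lambda\gamma^j/\alpha$. Optimizing each walk separately gives
$$s_0\le\exp\Big(\lambda B-\lambda\sum_{i\le n}v_{M_i}(x_i)\Big).$$
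Now condition on the whole run, and let $n$ be the first round in which the sum exceeds $B+u/\lambda$, if there is one. The filter ignores the outputs and its coins are independent of the run. It therefore answers round $n$ with probability at most $e^{-u}$. ∎

**Corollary 6 (Instance optimality).** *Let $u=\log(2/\beta)$, and run Alg. 2 with prices $\bar v_M$ and parameter $B+2u/\lambda$. Consider any run whose mechanisms have symmetric divergences, and any $B$-valid database filter $F$. Then Alg. 2 answers at least $N_F$ rounds with probability at least $1-\beta$. For $\varepsilon_0$-DP mechanisms the same holds with parameter $e^{2\alpha\varepsilon_0}(B+u/\lambda)+u/\lambda$.*

*Proof.* Combine Lemma 3 and Thms. 4 and 5 by a union bound. ∎

Under the usual calibration $B=\varepsilon/2$ and $\lambda=2\log(1/\delta)/\varepsilon$, the budget in the symmetric case exceeds $B$ by a factor
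$$1+O\left(\frac{\log\log(1/\delta)+\log(1/\beta)}{\log(1/\delta)}\right).$$

## 5 Charging by the output

For $y\sim y'$ let $T_{y,y'}=p_y^\alpha p_{y'}^{-\lambda}$. For a distribution $w$ on ordered neighboring pairs let $T_w=\sum w(y,y')T_{y,y'}$. A *forecast* is a positive probability density $q$ on the outputs.

**Lemma 7.** *For every mechanism and forecast there is a $w$ such that the charge $c=\lambda^{-1}\log(T_w/q)$ satisfies*
$$\int T_{y,y'}\,e^{-\lambda c}\le1\quad\text{for all }y\sim y'.\tag{4}$$

*Proof.* Let $w_0$ be uniform and $\Phi(w)=\int q\log(T_w/T_{w_0})$. The logarithm is bounded above, so $\Phi$ is upper semicontinuous by Fatou's lemma. It has a maximizer $w$ on the simplex, with $0\le\Phi(w)<\infty$. Moving mass $s\in(0,1/2]$ to the pair $(y,y')$ gives
$$\frac1s\int q\log\big(1+s(T_{y,y'}/T_w-1)\big)\le0.$$
Monotone convergence as $s\downarrow0$ yields $\int qT_{y,y'}/T_w\le1$, which is (4). ∎

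Condition (4) is ex-post Rényi DP [10], except that charges may be negative. The weights $w$ also describe an attack on any competing filter.

**Lemma 8.** *Let $F$ be a $B$-valid output filter. Let $M_i$, $w_i$ and $q_i$ be determined by an analyst's coins and the earlier outputs, and let $\tau\in\{1,\dots,I,\infty\}$ be a stopping time. Let $Q$ be the law under which each $o_i$ is drawn from $q_i$. Then*
$$\mathbb E_Q\Big[\mathbf 1(\tau\le N_F)\prod_{i\le\tau}\frac{T_{w_i}(o_i)}{q_i(o_i)}\Big]\le e^{\lambda B}.$$

*Proof.* The adversary simulates the analyst, draws the pair $(y_i,y_i')$ from $w_i$ with fresh coins, and stops after round $\tau$. Given the mechanisms and outputs, the probability $s$ that $F$ answers through round $\tau$ is the same under both bits. These views thus contribute the integral of $s\prod_{i\le\tau}T_{y_i,y_i'}(o_i)$ to $e^{\lambda D_\alpha(V^0\|V^1)}$. For fixed outputs, averaging over the fresh coins replaces each factor by $T_{w_i}(o_i)$. ∎

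A *forecaster* chooses $q_i$ from $M_1,\dots,M_i$ and $o_1,\dots,o_{i-1}$. Its *regret* in a run is $\sum_{i\le I}\log(p_{x_i}(o_i)/q_i(o_i))$. The charge of Lemma 7 may be unbounded, so we mix in a small amount of the worst-case charge.

> **Algorithm 3 (output filter with parameters $B',\eta$).** In round $i$, let $K_i=K_{M_i}$, and let $c_i$ be the charge for $M_i$ and $q_i$.
> 1. Halt if $\sum_{j<i}\hat c_j+K_i>B'$.
> 2. Otherwise release $o_i$ and set $\hat c_i=-\lambda^{-1}\log\big((1-\eta)e^{-\lambda c_i(o_i)}+\eta e^{-\lambda K_i}\big)$.

**Theorem 9.** *Fix $B,W>0$, $R\ge0$ and $\beta\in(0,1)$. Let $u=R+\log(2/\beta)$, $B'=B+(u+1)/\lambda$ and $\eta=1/(1+\lambda W)$. For every forecaster, Alg. 3 is valid with budget*
$$B+\frac{R+\log(2/\beta)+1+\log(1+\lambda W)}{\lambda}.$$
*Consider a run in which $\sum_iK_i\le W$, and in which the regret is at most $R$ with probability at least $1-\beta/2$. For every $B$-valid output filter $F$, Alg. 3 answers at least $N_F$ rounds with probability at least $1-\beta$.*

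*Proof.* Fix a deterministic adversary and let $N$ be the number of answered rounds. Both $c_i$ and the constant $K_i$ satisfy (4), so $\hat c_i$ does too. Integrating out the rounds from last to first gives
$$\int\prod_{i\le N}T_{x^{i,0},x^{i,1}}(o_i)\,e^{-\lambda\hat c_i}\le1.$$
Since $\hat c_i\le K_i+\log(1/\eta)/\lambda$, the halting rule ensures $\sum_{i\le N}\hat c_i\le B'+\log(1/\eta)/\lambda$. This proves validity for deterministic adversaries. The general case follows by averaging over their coins.

For the comparison, let $\tau$ be the first round $i$ with $\sum_{j<i}c_j(o_j)+K_i>B+u/\lambda$. Apply Lemma 8 with the weights of Lemma 7 before round $\tau$, and with a pair attaining $K_\tau$ in round $\tau$. The event $\tau\le N_F$ is decided before $o_\tau$ is drawn, so the last factor integrates to $e^{\lambda K_\tau}$. Hence $Q(\tau\le N_F)\le e^{-u}$.

The regret is the log-likelihood ratio of the actual run against $Q$. In the actual run, therefore,
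$$\Pr(\tau\le N_F)\le\beta/2+e^{R-u}=\beta.$$
By concavity of the logarithm, $\hat c_j\le(1-\eta)c_j(o_j)+\eta K_j$. For $i<\tau$ this gives
$$\sum_{j<i}\hat c_j+K_i\le(1-\eta)(B+u/\lambda)+\eta W\le B'.$$
So Alg. 3 answers every round before $\tau$. ∎

A correct forecast has regret zero, so Thm. 9 identifies the limit of output-based accounting on each instance. A wrong forecast costs utility but not privacy. If one mechanism with $m$ outputs is repeated on a fixed database, Laplace's add-one rule has regret at most $(m-1)\log(I+1)$, whatever the database.

## 6 Comparison with $(\varepsilon,\delta)$-filters

In general the outputs may be hard to forecast. A curator who can inspect the database can avoid forecasts at a constant-factor cost. In this section $t=\log(1/\delta)$, and Alg. 2 uses the prices $\bar v_M$.

**Theorem 10.** *There are absolute constants $c,C>0$ with the following property. For $0<\varepsilon\le1$ and $0<\delta\le\min(c,\varepsilon^4)$, one can choose $\alpha$ and $B$ such that:*

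1. *Alg. 2 is $(C\varepsilon,\delta)$-valid.*
2. *In every run of $(\varepsilon/t)$-DP mechanisms, and for every $(\varepsilon,\delta)$-valid output filter $F$, it answers at least $N_F$ rounds with probability at least $1-5\delta^c$.*

**Theorem 11.** *Let $0<\varepsilon\le1/8$ and $0<\delta\le\min(\varepsilon^4,1/I)$. Take $\alpha=1/(4\varepsilon)$ and $B=9\varepsilon t$. Then:*

1. *Alg. 2 is $(25\varepsilon t,\delta)$-valid.*
2. *In every run of $\varepsilon$-DP mechanisms, and for every $(\varepsilon,\delta)$-valid filter $F$, it answers at least $N_F$ rounds with probability at least $1-26\delta^{1/4}$.*

The proofs are in Appendices C and D. The constants are not optimized, and those of Thm. 10 are only of asymptotic interest.

For Thm. 10 we show that a high price at $x$ comes with a leaky pair whose outputs resemble those of $x$. An output filter cannot reliably detect an adversary who uses this pair. For Thm. 11 we show that halting decisions cannot cancel the variance that the outputs add to the adversary's posterior.

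## 7 Analysis of existing mechanisms

Thm. 4 holds for any price, so existing data-dependent bounds can be reused.

**Lemma 12.** *Suppose that $k_0(x)\ge\bar D_M(x,x')$ and $k_{r+1}(x)\ge k_r(x')$ for all $x\sim x'$ and $r\ge0$. Then $v=\alpha^{-1}\sum_r\gamma^rk_r$ is a price, provided it is finite. In particular, if $k_0(x')\le e^sk_0(x)$ for all neighbors and $\lambda(e^s-1)<1$, then*
$$v=\frac{k_0}{1-\lambda(e^s-1)}$$
*is a price.*

*Proof.* Splitting off the term $r=0$ gives (3). For the second claim take $k_r=e^{sr}k_0$. ∎

Thus a slowly varying data-dependent Rényi bound can be charged almost at face value, with a worst-case guarantee.

### 7.1 Propose-Test-Release

The mechanisms need no global guarantee if we allow an additional $\delta$.

**Corollary 13.** *Let $\Lambda=B+\log(1/\delta)/\lambda$. If the prices satisfy (2) with $\min(D_M,\Lambda)$ in place of $D_M$, then Alg. 2 is $\big(\Lambda+(3+\log(2+\lambda B))/\lambda,\,2\delta\big)$-valid.*

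*Proof.* Call round $i$ bad if $D_{M_i}(x^{i,0},x^{i,1})>\Lambda$. Under $b=0$ its price is at least $\Lambda$. So a bad round is answered with probability at most $\Pr(\theta\ge\Lambda)\le e^{-\lambda(\Lambda-B)}=\delta$.

Modify the experiment in the first bad round: replace the mechanism by a constant one, keep its price, and stop afterwards. The proof of Thm. 4 applies to the modified experiment, since it uses the divergence only for the pairs that are played. Views with no answered bad round have the same densities in both experiments, under both bits. The claim follows from the conversion to DP. ∎

**Application.** Add $\mathcal N(0,\sigma^2)$ noise to any statistic, such as a median or an interquartile range. Let $\Delta_r(x)$ be its largest local sensitivity within distance $r$ of $x$. The proof of Lemma 12 applies to the capped divergence with $k_r=\min(\Lambda,\alpha\Delta_r^2/(2\sigma^2))$. An adaptive sequence of such queries pays for discounted squared local sensitivities. No sensitivity bound has to be proposed, and no query pays for a test of its own.

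### 7.2 Private tests and votes

Let $M$ be $\varepsilon_0$-DP with finitely many outputs and $\alpha\varepsilon_0\le1/4$. Let $\zeta(x)=1-\max_op_x(o)$. For neighbors, $\zeta(x')\le e^{\varepsilon_0}\zeta(x)$ and
$$\|\sqrt{p_x}-\sqrt{p_{x'}}\|_2^2\le\frac{\varepsilon_0}4\|p_x-p_{x'}\|_1\le\frac{\varepsilon_0}2(e^{\varepsilon_0}-1)\zeta(x).$$
By Lemma 14(b) we may take $k_0=2\alpha\varepsilon_0^2\zeta$, and Lemma 12 gives a price of at most $3\alpha\varepsilon_0^2\zeta(x)$.

Nearly certain answers are therefore nearly free, whichever answer is the likely one. The boundary wrapper of [11] achieves a similar saving by sometimes replacing the answer. Alg. 2 leaves the answers unchanged.

### 7.3 The Gaussian mechanism

Let $M$ add Gaussian noise to a count $f$, let $\alpha$ be an integer, and suppose $f(x)\ge\alpha$. Choose neighbors with $f(y)=f(x)-\lambda$ and $f(y')=f(y)-1$. Completing the square gives $T_{y,y'}=e^{\lambda K_M}p_x$. By Lemma 8, a $B$-valid output filter answers $n$ such queries with probability at most $e^{-\lambda(nK_M-B)}$. Inspecting outputs thus saves essentially nothing over ordinary Rényi composition here.

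## 8 Conclusions

We determined the price of a query for curators who inspect the database and for curators who inspect the outputs. In both cases the price adds up over adaptive rounds and has a matching lower bound on each instance.

Two problems remain open. One is the exact price for filters that use both kinds of information, where Thm. 11 leaves a logarithmic gap. The other is the exact price when different mechanisms are composed against an adversary who must keep one pair of databases throughout.

## A Proof of Thm. 4

**The threshold.** The normalizing constant $Z$ of $g$ satisfies $Z\ge(1-e^{-\lambda B})/\lambda$. For $u\le\lambda B$,
$$\Pr(\theta<B-u/\lambda)=\frac{e^{-u}-e^{-\lambda B}}{\lambda Z}\le e^{-u},$$
and for larger $u$ this probability is zero. This proves the second claim. Using $z/(1-e^{-z})\le1+z$, we also get
$$\mathbb E\,e^{\lambda\theta}=\frac{e^{\lambda B}}Z\Big(\frac{1-e^{-2\lambda B}}{2\lambda}+B\Big)\le(2+\lambda B)e^{\lambda B}.$$
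It remains to show that $H:=e^{\lambda D_\alpha(V^0\|V^1)}\le e^3\,\mathbb E\,e^{\lambda\theta}$.

**The view.** Since $H$ is an average over the adversary's coins, we fix them. The choices in round $i$ are then functions of $o_1,\dots,o_{i-1}$. Let $p_i,a_i,S_i$ be the output density, price and cumulative price under $b=0$, and let $p_i',a_i',S_i'$ be those under $b=1$. Put $D_i=D_\alpha(p_i\|p_i')$, $S_0=S_0'=0$ and $S_{I+1}=S_{I+1}'=\infty$. Define
$$m_i=\Pr(S_{i-1}\le\theta<S_i),\qquad m_i'=\Pr(S_{i-1}'\le\theta<S_i').$$
A view with exactly $i-1$ outputs has density $m_i\prod_{j<i}p_j(o_j)$ under $b=0$, and the corresponding primed density under $b=1$.

Let $\tilde{\mathbb E}$ denote expectation when each $o_j$ is drawn from the probability density $p_j^\alpha(p_j')^{-\lambda}e^{-\lambda D_j}$. With $D_{<i}=\sum_{j<i}D_j$,
$$H=\tilde{\mathbb E}\sum_{i=1}^{I+1}e^{\lambda D_{<i}}\,m_i^\alpha(m_i')^{-\lambda}.\tag{5}$$
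We bound the sum for each fixed sequence of outputs.

**Matching thresholds.** Applying (2) in both directions gives $\gamma a_i\le a_i'\le a_i/\gamma$. Rounds with $a_i=0$ thus have $m_i=m_i'=0$ and contribute nothing.

Let $\varphi$ be the piecewise linear function with $\varphi(S_i)=S_i'$ for $0\le i\le I$ and slope $1$ after $S_I$. Its slope lies in $[\gamma,1/\gamma]$. For $s\in[S_{i-1},S_i)$, add up (2) over the rounds before $i$, and add the appropriate fraction of $\lambda|a_i-a_i'|\le a_i$ if $i\le I$. This gives
$$D_{<i}+\lambda|\varphi(s)-s|\le s.\tag{6}$$
Since $\varphi(s)\le s/\gamma$, the definition of $g$ gives
$$g(s)/g(\varphi(s))\le\gamma^{-2}e^{\lambda|\varphi(s)-s|}.\tag{7}$$

Now $m_i=\int_{S_{i-1}}^{S_i}g(s)\,ds$ and $m_i'=\int_{S_{i-1}}^{S_i}g(\varphi(s))\varphi'(s)\,ds$. By Hölder's inequality, followed by (6) and (7),
$$e^{\lambda D_{<i}}m_i^\alpha(m_i')^{-\lambda}\le\int_{S_{i-1}}^{S_i}e^{\lambda D_{<i}}g(s)\Big(\frac{g(s)}{g(\varphi(s))\varphi'(s)}\Big)^{\lambda}ds\le\gamma^{-3\lambda}\int_{S_{i-1}}^{S_i}g(s)e^{\lambda s}\,ds.$$
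Finally, $\gamma^{-\lambda}=(1+1/\lambda)^\lambda\le e$. Summing over $i$ in (5) gives $H\le e^3\,\mathbb E\,e^{\lambda\theta}$. ∎

## B Rényi divergence and Hellinger distance

**Lemma 14.** *Let $p,p'$ be densities such that $\ell=\log(p/p')$ satisfies $|\ell|\le\varepsilon_0$. Let $h=\|\sqrt p-\sqrt{p'}\|_2$ and $\bar p=(p+p')/2$.*

*(a) $D_\alpha(p\|p')\le e^{2\alpha\varepsilon_0}D_\alpha(p'\|p)$.*

*(b) If $\alpha\varepsilon_0\le1/4$, then $D_\alpha(p\|p')\le3\alpha h^2$.*

*(c) If $\varepsilon_0\le1$, then $4h^2\le\int\bar p\,\ell^2\le5h^2$. In particular $h^2\le\varepsilon_0^2/4$.*

*Proof.* The functions $z^\alpha-1-\alpha(z-1)$ and $(\sqrt z-1)^2$ vanish at $z=1$ together with their first derivatives. The ratio of their second derivatives is $2\alpha\lambda z^{\alpha-1/2}$. Substituting $z=p/p'$ and integrating against $p'$ gives
$$2\alpha\lambda e^{-\alpha\varepsilon_0}h^2\le e^{\lambda D_\alpha(p\|p')}-1\le2\alpha\lambda e^{\alpha\varepsilon_0}h^2.$$
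This implies (b). Since $h$ is symmetric and $1+kz\le(1+z)^k$ for $k\ge1$ and $z\ge0$, it also implies (a).

For (c), use $h^2=2\int\bar p\,(1-\operatorname{sech}(\ell/2))$ and the bounds $\ell^2/10\le1-\operatorname{sech}(\ell/2)\le\ell^2/8$ for $|\ell|\le1$. ∎

Below, $h(y,y')=\|\sqrt{p_y}-\sqrt{p_{y'}}\|_2$ for the mechanism under consideration.

## C Proof of Thm. 10

Take $\kappa=2^{-14}$, $\alpha=\kappa t/\varepsilon$, $B=97\varepsilon$ and $\varepsilon_0=\varepsilon/t$. For small enough $c$ we have $\alpha\ge2$, and hence $\lambda\ge\alpha/2$. Validity then follows from Thm. 4. Note that $\alpha\varepsilon_0\le1/8$.

**A leaky pair that resembles $x$.** Fix a round with database $x$, and put $\omega=1-1/(4\alpha)$. Among neighboring pairs at finite distance from $x$, choose $(y,y')$ to maximize $\omega^{d(x,y)}h(y,y')$. Write $h=h(y,y')$.

The $j$th edge of any walk from $x$ has Hellinger length at most $h\omega^{-j}$. Since $\gamma/\omega^2\le1-1/(2\alpha)$, Lemma 14(b) gives
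$$\bar v_M(x)\le3h^2\sum_{j\ge0}(\gamma/\omega^2)^j\le6\alpha h^2.\tag{8}$$
On a shortest path from $x$ to $y$, extended to $y'$, the $j$th edge has length at most $\omega^{d(x,y)-j}h$. Hence $h(x,y)$ and $h(x,y')$ are at most $4\alpha h$.

Write $q=p_x$, $p=p_y$ and $p'=p_{y'}$, and define $\ell$ and $\bar p$ as in Lemma 14. By convexity,
$$\|\sqrt q-\sqrt{\bar p}\|_2^2\le16\alpha^2h^2.\tag{9}$$

**A change of measure.** The adversary simulates the analyst. In each round it draws $z\in\{1,-1,0\}$ with probabilities $1/4,1/4,1/2$, and plays $(y,y')$, $(y',y)$ or $(x,x)$ respectively. The privacy loss of the round is $z\ell(o)$. Under $b=0$ the law of $(z,o)$ is
$$P(1,o)=p/4,\qquad P(-1,o)=p'/4,\qquad P(0,o)=q/2.$$
Let $\rho=2q/(q+\bar p)\le2$, and define a second law by
$$Q(\pm1,o)=\rho\,\bar p\,(1\pm\alpha\ell)/4,\qquad Q(0,o)=\rho q/2.$$
Under $Q$ the output has density exactly $q$. Moreover $\mathbb E_Q[z\ell]=\alpha\sigma^2$, where $\sigma^2=\mathbb E_Q[(z\ell)^2]=\frac12\int\rho\bar p\ell^2$.

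By (9), the set $\{q<\bar p/4\}$ has $\bar p$-mass at most $64\alpha^2h^2$, so it contributes at most $h^2$ to $\int\bar p\ell^2$. Outside this set $\rho\ge2/5$. Lemma 14(c) therefore gives $\sigma^2\ge h^2/2$. Using $e^{-s}\le1-s+s^2$ for $|s|\le1$, we obtain
$$\mathbb E_Q\,e^{-\alpha z\ell/2}\le1-\alpha^2\sigma^2/4\le e^{-\alpha^2h^2/8}.\tag{10}$$

Next write $Q/P=\rho\xi$. Here $\xi=1$ for $z=0$, and $\xi=(1+e^{-z\ell})(1+\alpha z\ell)/2$ otherwise. Thus $|\xi-1|\le2\alpha|z\ell|$, and so $\mathbb E_P(\xi-1)^2\le10\alpha^2h^2$. Also, by (9),
$$\mathbb E_P(\rho-1)^2=\int\frac{(q-\bar p)^2}{2(q+\bar p)}\le16\alpha^2h^2.$$
Since $(\rho\xi-1)^2\le2(\rho-1)^2+8(\xi-1)^2$,
$$\mathbb E_Q[Q/P]=1+\mathbb E_P(\rho\xi-1)^2\le e^{112\alpha^2h^2}.\tag{11}$$

**All rounds.** Let $P$ and $Q$ now denote the laws of the whole interaction, including independent coins for $F$. Under $Q$, the outputs and $N_F$ are distributed as in the actual run.

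Let $a=16\varepsilon/\alpha$, and let $\tau$ be the first round with $\sum_{i\le\tau}h_i^2\ge a$. The adversary stops after this round. By Lemma 14(c) the sum is then at most $2a$. Let $L=\sum_{i\le\tau}z_i\ell_i(o_i)$, and let $Y$ be the likelihood ratio of $Q$ to $P$ through round $\tau$.

Inequalities (10) and (11) define nonnegative $Q$-supermartingales. Since $224\alpha^2a\le t/4$, Markov's inequality gives
$$Q(\tau<\infty,\ L\le2\varepsilon)\le e^{\alpha\varepsilon-\alpha^2a/8}=\delta^\kappa,\qquad Q(\tau<\infty,\ Y>e^{t/2})\le\delta^{1/4}.$$

Let $E=\{\tau\le N_F,\ L>2\varepsilon\}$. Because $F$ ignores the databases, the likelihood ratio of the two views on $E$ is $e^L$. Validity gives $P(E)\le e^{-\varepsilon}P(E)+\delta$, so $P(E)\le2\delta/\varepsilon\le2\delta^{3/4}$. Consequently
$$Q(\tau\le N_F)\le\delta^\kappa+\delta^{1/4}+e^{t/2}P(E)\le4\delta^\kappa.$$

If $N_F<\tau$, then (8) gives $S_{N_F}\le6\alpha a=96\varepsilon$. By Thm. 4, Alg. 2 answers all such rounds except with probability $e^{-\lambda\varepsilon}\le\delta^{\kappa/2}$. Taking $c\le\kappa/2$ completes the proof. ∎

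## D Proof of Thm. 11

Here $\alpha\ge2$, $1/\lambda\le8\varepsilon$ and $t\ge8$. Since $3+\log(2+9t/4)\le t$, validity follows from Thm. 4.

Let $r=\lfloor t/(4\varepsilon)\rfloor$. In round $i$, choose $y_i\sim y_i'$ with $d(x_i,y_i)\le r$ so as to maximize $h_i=h(y_i,y_i')$. Let
$$E=\Big\{\sum_{i\le N_F}h_i^2\ge8\lceil t\rceil\varepsilon^2\Big\}.$$
This event is determined by the analyst's coins and the released outputs.

**The event is rare on the databases $y_i$.** Let the adversary simulate the analyst and play $(y_i,y_i')$, and draw $b$ uniformly. Reveal the adversary's coins, and then the filter's decisions and the outputs one at a time. The posterior difference
$$X=\Pr(b=0\mid\text{past})-\Pr(b=1\mid\text{past})$$
is a martingale. Let $X_\infty$ be its final value.

If $P$ and $P'$ are the densities of the two views, then
$$\mathbb E\big(X_\infty-\tanh(\varepsilon/2)\big)_+=\frac{\int(P-e^\varepsilon P')_+}{1+e^\varepsilon}\le\frac\delta2.$$
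The same holds for $-X_\infty$. Hence $U=(|X_\infty|-\varepsilon/2)_+$ satisfies $\mathbb EU\le\delta$ and $X_\infty^2\le\varepsilon^2/4+2U$. By Doob's inequality, $|X|$ ever exceeds $1/2$ with probability at most $3\delta$.

Suppose round $i$ is answered, with output densities $p$ and $p'$. Let $X$ be the value just before $o_i$ is revealed, and let $\pi=(1+X)/2$. By Bayes' rule, the next increment has conditional variance
$$\frac{(1-X^2)^2}4\int\frac{(p-p')^2}{\pi p+(1-\pi)p'}\ge\frac{(1-X^2)^2}4\,h_i^2.$$
This is at least $h_i^2/8$ when $|X|\le1/2$. Let $A$ be the sum of $h_i^2/8$ over the answered rounds with $|X|\le1/2$. Each term is at most $\varepsilon^2/32$. At any stopping time, the conditional expectation of the remaining terms is at most that of $X_\infty^2$.

Let $\mu_k=\Pr(A\ge k\varepsilon^2)$, and stop when the partial sum first reaches $k\varepsilon^2$. If $A\ge(k+1)\varepsilon^2$, the remaining terms add up to at least $\varepsilon^2/2$. Therefore
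$$\frac{\varepsilon^2}2\mu_{k+1}\le\frac{\varepsilon^2}4\mu_k+2\delta.$$
By induction, $\mu_k\le2^{-k}+8\delta/\varepsilon^2$. Taking $k=\lceil t\rceil$ and using $\delta\le\varepsilon^4$ gives $\Pr(E)\le9\sqrt\delta+3\delta$. Hence $P(E)\le24\sqrt\delta$.

**Transfer to the actual databases.** In each round, join $x_i$ to $y_i$ by a walk of exactly $r$ steps, repeating databases if needed. Let $P_j$ be the law of the view when every round uses the $j$th database of its walk. Then $P_0$ is the law of the actual filtered run, and $P_r=P$.

Validity gives $P_j(E)\le e^\varepsilon P_{j+1}(E)+\delta$. Since $r\delta\le\sqrt\delta$,
$$P_0(E)\le e^{\varepsilon r}\big(24\sqrt\delta+r\delta\big)\le25\delta^{1/4}.$$

**The total price.** The terms with $j>r$ in (1) have total weight $\gamma^{r+1}\le e^{-t}\le1/I$. By Lemma 14,
$$\bar v_{M_i}(x_i)\le3\alpha\Big(h_i^2+\frac{\varepsilon^2}{4I}\Big).$$
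Outside $E$ we thus have
$$S_{N_F}\le3\alpha\big(8\lceil t\rceil+\tfrac14\big)\varepsilon^2\le7\varepsilon t.$$
By Thm. 4, Alg. 2 answers all such rounds except with probability $e^{-2\lambda\varepsilon t}\le\delta^{1/4}$. ∎
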